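# A Mean Value Proof of the Generalization Bound for Cauchy Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu and Tao stated a dimensionality-dependent generalization bound for Cauchy regression that decays as $n^{-1/2}$, with no logarithm of the sample size $n$. A union bound over a net loses such a logarithm, and the usual remedy is chaining. We give a short proof that uses neither. At complex weights the Cauchy loss is harmonic, so it equals its own average over a small ball. Jensen's inequality and Hoeffding's lemma then give the bound, at half its original size. One logarithm in the original statement must be truncated at zero, since the statement is otherwise false. For completeness, we also prove a corrected form of the companion dimensionality-independent bound.**

***Index Terms*— Cauchy regression, generalization error bound, mean value property, change of measure.**

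## I. Introduction

A few gross errors in the responses can ruin a least squares fit. Cauchy regression (CR) limits their influence by charging only a logarithmic price for a large residual. For an observation $z=(x,y)\in\mathbb R^d\times\mathbb R$, a weight $w\in\mathbb R^d$ and a fixed scale parameter $\sigma>0$, its loss is

$$\ell(z,w)=\ln\left(1+\Big(\frac{y-w^Tx}{\sigma}\Big)^2\right).$$

The breakdown point of CR was studied in [2], and a kernel version in [3]. Liu and Tao [1] studied the gap between its expected and empirical risks. Their main bound, Theorem 1 of [1], controls this gap uniformly over a ball of weights in terms of the dimension $d$. Their Theorem 2 is a companion bound that does not involve $d$.

This paper proves the main bound from three elementary facts: the mean value property on a disc, Jensen's inequality and Hoeffding's lemma. The proof uses no covering number, symmetrization, contraction, chaining or concentration theorem for suprema, and it takes no result from [1].

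Section II compares the argument with earlier ones. Section III states the bounds, and Section IV examines their dependence on $\sigma$. Section V contains the proofs, and Section VI concludes.

## II. Comparison between covering, chaining and averaging

*Covering.* The argument in [1] discretizes the weights at an accuracy $\xi$ comparable to the error being bounded. This costs $d\ln(1/\xi)$ and leads to the rate $\sqrt{d\ln n/n}$. The last step in [1] removes $\ln n$ by replacing $\xi$ inside the logarithm with an upper bound for $\xi$. That replacement decreases the bound, so the step is not justified.

*Chaining.* The standard way to remove $\ln n$ combines symmetrization, covering estimates at all scales, Dudley's entropy bound and the bounded differences inequality; see [4]. Alternatively, one can cover the weights by small balls and apply symmetrization, contraction and bounded differences on each ball. These are the simplest routes by established methods that we know. In both, most of the work goes into the error made when a weight is replaced by a nearby one.

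*Averaging.* The PAC-Bayesian method replaces a weight by a distribution around it and then changes measure. Audibert and Catoni [5] and Oliveira [6] used it to control empirical processes. The closest precedent for our proof is due to Zhivotovskiy [7], who treats multilinear forms, which averaging reproduces exactly. The change of measure below is taken from this line of work. So is the device of shifting a density restricted to a ball that carries half its mass, which appears in [7] for Gaussians.

For a nonlinear loss, averaging normally creates an error that must be estimated separately; see [8], [9]. Our observation is that for the Cauchy loss this error is zero if the perturbation is complex. Watanabe [10] has used analyticity in the parameter to control empirical processes, but we know of no earlier use of the mean value property to make this averaging step exact.

## III. Generalization error bounds

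Fix $A,B,R,\sigma>0$. Let $z,z_1,\dots,z_n$ be i.i.d. observations with $|y|\le A$ and $\|x\|\le R$, and let $W=\{w\in\mathbb R^d:\|w\|\le B\}$. All norms are Euclidean.

**Definition 1 (Generalization error):** The difference between the expected and empirical risks at $w$ is

$$\Delta(w)=E\,\ell(z,w)-\frac1n\sum_{i=1}^n\ell(z_i,w).$$

Write $\ln_+t=\max(0,\ln t)$ and

$$C=\ln\Big(1+\frac{2A^2+2B^2R^2}{\sigma^2}\Big),\qquad K=\frac{4\sqrt d\,BR(A+BR)}{C\sigma^2}.$$

Theorem 1 of [1] asserts that for $n\ge8$, with probability at least $1-\delta$, every $w\in W$ learned by CR satisfies

$$|\Delta(w)|\le C\sqrt{\frac{32\,\big(d\ln K+\ln(8/\delta)\big)}{n}}.\tag{1}$$

In place of a covering number, we bound an exponential moment.

**Lemma 1:** For every real $\lambda$,

$$E\sup_{w\in W}e^{\lambda\Delta(w)}\le2\Big(1+\frac{K^2}{d}\Big)^{2d}e^{\lambda^2C^2/(2n)}.$$

Markov's inequality turns this into the main result. Both are proved in Section V-B.

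**Theorem 1:** For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_{w\in W}|\Delta(w)|\le C\sqrt{\frac{4d\ln(1+K^2/d)+2\ln(4/\delta)}{n}}\le C\sqrt{\frac{8d\ln_+K+4\ln(8/\delta)}{n}}.\tag{2}$$

In particular, if $K\ge1$, then (1) holds for all $w\in W$ with $8$ in place of $32$. If $K<1$, the same is true with $\ln K$ replaced by $0$, and (1) holds unchanged as long as $K^d\ge(\delta/8)^{7/8}$.

Some restriction for $K<1$ is unavoidable. The radicand in (1) can be negative, and (1) can fail even when the radicand is positive.

**Example 1:** Let $A=R=\sigma=1$, let $x=0$, and let $y$ be uniform on $\{0,A\}$. Every $w$ then minimizes the empirical risk. Take any $d\ge1$, any $n\ge8$ and $\delta=2^{-n}$. By continuity, some $B\in(0,1)$ gives $K^d=(\delta/8)^{0.999}$. The right side of (1) is then at most

$$\ln5\cdot\sqrt{0.032\cdot\tfrac{11}{8}\ln2}<0.29.$$

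But with probability $2\delta$ all the $y_i$ are equal, in which case $|\Delta(w)|=\frac12\ln2>0.34$. Thus (1) fails. Since $K\to1$ as $d\to\infty$ in this example, the condition $K\ge1$ cannot be relaxed to $K\ge c$ for any constant $c<1$.

We turn to the companion bound. Put $L=\min\{1,\,2(A+BR)/\sigma\}$.

**Lemma 2:** Both $E\sup_W\Delta$ and $E\sup_W(-\Delta)$ are at most $2LBR/(\sigma\sqrt n)$.

**Theorem 2:** For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sup_{w\in W}|\Delta(w)|\le\frac{2LBR}{\sigma\sqrt n}+C\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{3}$$

The proofs, in Section V-C, are a condensed form of the classical argument. Our claim of a new and simpler method concerns Theorem 1.

The first term of (3) is at most the term $4(A+BR)BR/(\sigma^2\sqrt n)$ in Theorem 2 of [1]. The second term is printed there as $\sqrt{C\ln(1/\delta)/(2n)}$, which needs two corrections. Take the distribution of Example 1 with $A$ arbitrary, $n=1$ and $B\to0$, so that $|\Delta|=\frac12\ln(1+A^2)$ surely. Large $A$ shows that $C$ must stand outside the root. Letting $\delta\to1$ shows that $\ln(1/\delta)$ does not suffice for a two-sided bound.

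## IV. The scale parameter

Fix $A,B,R$ and $\delta$. The ratio $K^2/d$ does not depend on $d$. For fixed $\sigma$, the first bound in (2) is therefore $O(\sqrt{d/n})$, whereas (1) is of order $\sqrt{d\ln d/n}$.

As $\sigma\to0$, both $C$ and $\ln K$ are $O(\ln(1/\sigma))$, so Theorem 1 gives $O\big(\ln^{3/2}(1/\sigma)\sqrt{d/n}\big)$. Theorem 2 gives $O\big(1/(\sigma\sqrt n)\big)$, compared with $O\big(1/(\sigma^2\sqrt n)\big)$ in [1]. Theorem 1 is thus the better bound at small scales, and Theorem 2 in high dimension.

## V. Proof

### A. Auxiliary Results

**Lemma 3 (Hoeffding [11]):** If $X$ takes values in an interval of length $H$, then $Ee^{\lambda(X-EX)}\le e^{\lambda^2H^2/8}$ for all real $\lambda$.

*Proof.* The logarithm of the left side vanishes at $\lambda=0$, as does its derivative. Its second derivative is the variance of a distribution on the same interval, so it is at most $H^2/4$. ■

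We also use the mean value property in the following form. If a polynomial $q$ has no zero in the closed unit disc, then $\ln|q|$ is harmonic there, so its average over the unit circle is $\ln|q(0)|$.

Replacing $(x,y,w)$ by $(x/R,\,y/\sigma,\,Rw/\sigma)$ and $(A,B)$ by $(A/\sigma,\,BR/\sigma)$, we may assume that $R=\sigma=1$. This preserves the loss, $C$, $K$ and $L$. Put $m=A+B$ and $\varphi(t)=\ln(1+t^2)$. Since $|\varphi'(t)|\le\min(1,2|t|)$ and $m^2\le2A^2+2B^2\le2m^2$,

$$\varphi(m)\le C\le\varphi(\sqrt2\,m)\le\min(\sqrt2\,m,\;2m^2).\tag{4}$$

All suprema below are of continuous functions over compact sets, so they are measurable.

### B. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $r=C/(4m)$. Then $B/r=K/\sqrt d$, and (4) gives $r^2\le\min(1,C)/8$. Let $D$ be the closed ball of radius $r$ about $0$ in $\mathbb C^d$, and let $\Omega=W+D$.

*Step 1: extend the loss.* For $v\in\Omega$, the residual $s=y-v^Tx$ satisfies $|\operatorname{Im}s|\le r$ and $|s|\le m+r$. Hence

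$$0<1-r^2\le\operatorname{Re}(1+s^2)\le|1+s^2|\le1+(m+r)^2.\tag{5}$$

Extend $\ell$, and with it $\Delta$, to $\Omega$ by setting $\ell(z,v)=\ln|1+s^2|$. By (5), its values lie in an interval of length

$$\varphi(m+r)-\ln(1-r^2)\le\varphi(m)+(2mr+r^2)+2r^2\le C+\frac C2+\frac{3C}8<2C.$$

Lemma 3 and independence now give

$$Ee^{\lambda\Delta(v)}\le e^{\lambda^2C^2/(2n)}\qquad(v\in\Omega).\tag{6}$$

*Step 2: average.* On $\mathbb C^d$ let $p(u)=c\,(r^2+\|u\|^2)^{-2d}$, with $c$ chosen so that $\int_Dp=1$. In the variable $t=\|u\|/r$, the radial mass of $p$ is proportional to $(t+1/t)^{-2d}\,dt/t$. This is invariant under $t\mapsto1/t$, so $\int_{\mathbb C^d}p=2$.

Let $U$ have density $p$ on $D$, and write $E_U$ for expectation over $U$ with the sample fixed. Fix $w\in W$. For each $u\in D$, the polynomial $\alpha\mapsto1+(y-(w+\alpha u)^Tx)^2$ has no zero in $|\alpha|\le1$, by (5). So the average of $\ell(z,w+e^{i\theta}u)$ over $\theta$ is $\ell(z,w)$. Since $e^{i\theta}U$ has the same law as $U$, and $\ell$ is bounded, Fubini's theorem gives

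$$\Delta(w)=E_U\,\Delta(w+U).\tag{7}$$

*Step 3: change measure.* By Jensen's inequality, and because the term linear in $U$ averages to zero under $U\mapsto-U$,

$$E_U\ln\frac{p(U)}{p(w+U)}=2d\,E_U\ln\Big(1+\frac{\|w\|^2+2\operatorname{Re}w^TU}{r^2+\|U\|^2}\Big)\le2d\ln\Big(1+\frac{B^2}{r^2}\Big)=:\kappa.$$

Combining this with (7) and applying Jensen's inequality again,

$$e^{\lambda\Delta(w)-\kappa}\le\exp E_U\Big[\lambda\Delta(w+U)+\ln\frac{p(w+U)}{p(U)}\Big]\le\int_De^{\lambda\Delta(w+u)}p(w+u)\,du\le\int_\Omega e^{\lambda\Delta(v)}p(v)\,dv.$$

The last integral does not depend on $w$. By (6) and $\int_\Omega p\le2$, its expectation is at most $2e^{\lambda^2C^2/(2n)}$. Since $e^\kappa=(1+K^2/d)^{2d}$, the lemma follows. ■

*Proof of Theorem 1.* For $t>0$, Lemma 1 with $\lambda=\pm nt/C^2$ and Markov's inequality give

$$\Pr\Big\{\sup_W|\Delta|>t\Big\}\le4\Big(1+\frac{K^2}d\Big)^{2d}e^{-nt^2/(2C^2)}.$$

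Setting the right side equal to $\delta$ proves the first inequality in (2). The second follows from $1+K^2/d\le\max(1,K^2)\,e^{1/d}$ and $4\le2\ln(8/\delta)$.

Finally, suppose $K<1$ and $K^d\ge(\delta/8)^{7/8}$. Then $32\big(d\ln K+\ln(8/\delta)\big)\ge4\ln(8/\delta)$, so (2) implies (1). ■

### C. Proof of Lemma 2 and Theorem 2

The next proof merges the usual symmetrization and contraction arguments [12], [13] into one replacement step.

*Proof of Lemma 2.* Let $f$ be $\ell$ or $-\ell$. For $w,v\in W$, the bound on $\varphi'$ gives $|f(z,w)-f(z,v)|\le L|(w-v)^Tx|$. Let $z'=(x',y')$ be an independent copy of $z$, and let $g$ be an independent uniform sign. For every continuous $h:W\to\mathbb R$,

$$\begin{aligned}
&2E\sup_w\big[h(w)+f(z,w)-Ef(z,w)\big]\\
&\quad\le E\sup_{w,v}\big[h(w)+h(v)+f(z,w)-f(z',w)+f(z',v)-f(z,v)\big]\\
&\quad\le E\sup_{w,v}\big[h(w)+h(v)+L|(w-v)^Tx|+L|(w-v)^Tx'|\big]\\
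&\quad\le E\sup_{w,v}\big[h(w)+h(v)+2L|(w-v)^Tx|\big]\\
&\quad=2E\sup_w\big[h(w)+2Lg\,w^Tx\big].
\end{aligned}$$

The first inequality uses Jensen's inequality and the exchangeability of $z$ and $z'$. The third splits the bracket into two halves with the same law. The equality holds because symmetry in $w$ and $v$ allows the absolute value to be dropped.

Apply this to $z_1,\dots,z_n$ in turn, each time conditioning on the other terms and collecting them in $h$. With independent signs $g_i$, we obtain

$$E\sup_w\sum_{i=1}^n\big[f(z_i,w)-Ef(z,w)\big]\le2LB\,E\Big\|\sum_{i=1}^ng_ix_i\Big\|\le2LB\sqrt n,$$

because $E\|\sum_ig_ix_i\|^2\le n$. Dividing by $n$ proves the lemma. ■

*Proof of Theorem 2.* McDiarmid's inequality [14] concerns a function $F$ of $n$ independent variables that changes by at most $b$ when any one variable changes. It states that $\Pr\{F>EF+t\}\le e^{-2t^2/(nb^2)}$ for $t>0$.

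By (4), $0\le\ell\le C$ on $W$. So the inequality applies to $\sup_W\Delta$ and $\sup_W(-\Delta)$ with $b=C/n$. Taking $t=C\sqrt{\ln(2/\delta)/(2n)}$ for both and using Lemma 2 gives (3). ■

## VI. Conclusion and future work

The generalization error of CR at a real weight is an exact average of its values at nearby complex weights. A single integral therefore dominates the exponentiated error at all weights, and Hoeffding's lemma at one weight bounds that integral. This proves the main bound of Liu and Tao, after a necessary correction for $K<1$, with a smaller constant and for every sample size.

The argument used only that the loss is the real part of a bounded holomorphic function near $W$. It would be interesting to find an equally short averaging proof of the dimensionality-independent bound.
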